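# Transfer Learning with Many Certificates: Minimax Regret of Contextual Bandits over Intersections of Ellipsoids

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the minimax regret of stochastic contextual bandits for every reward class described by polynomially many centered quadratic constraints. The result holds for every source design and every number $K$ of candidate actions. Such constraints, or certificates, express pointwise source–target mismatch, rewards that are only close to an RKHS, Lipschitz conditions, and separate bias budgets for many sources. The regret is $\widetilde\Theta(\sqrt{TD_K})$, where $D_K$ is an effective dimension computed as though noisy observations of the constraints could be bought at price $K$ each. It follows that, for every such class, regret grows at most like $K^{1/4}$ in the number of arms. For kernel rewards with effective dimension $\gamma$ after source training, pointwise mismatch $\epsilon_\infty$ costs $\epsilon_\infty T+\min\{\epsilon_\infty\sqrt\gamma\,T,\ (K\gamma)^{1/4}\epsilon_\infty^{1/2}T^{3/4}\}$, and this cannot be improved in general.

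## 1 Introduction

A source task is useful to the extent that something is known about its relation to the target. That knowledge usually consists of many statements. The two rewards may be close at every action, each of several sources may have its own error budget, and the model may fit each reward only to within a tolerance.

For neural contextual bandits, Anonymous (2027) encode the relation by one design-weighted certificate in the RKHS of the neural tangent kernel (NTK). They prove a regret upper bound and point out two limitations. Their certified residual complexity never falls below the norm bound on the source reward (their Remark D.5). Their real-data rewards also lie outside the RKHS, where the certificate does not apply. Handling such rewards takes one constraint per action, and merging $J$ constraints into one ellipsoid can enlarge the class by a factor $\sqrt J$. This leads to the question: *given everything that is known about the two tasks, how much exploration does the target still require?*

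We answer it with one formula, whose upper and lower bounds differ only by powers of $\log(JKT)$. The upper bound comes from **Transfer-Halving**. This algorithm estimates rewards as though each constraint had been observed with noise. The missing observations create a bias, but the bias is described by one short vector, which can be learned from target feedback. The lower bound uses the dual solution of the same estimation problem to hide one good action in each candidate set.

Appendix A discusses earlier work and credits the techniques we use.

## 2 Problem Setting

### 2.1 Notation and learning phases

**Notation.** The letters $c,C$ denote positive universal constants that may change between occurrences. We write $[y]_\sigma$ for $y$ clipped to $[-\sigma,\sigma]$, and $|P|$ for the total mass of a nonnegative vector or measure. Actions belong to a known finite set $\mathcal U$. An unknown finite-dimensional parameter $\theta$ describes all tasks jointly. The target reward is $r_\theta(z)=\langle\phi_z,\theta\rangle$, with known features $\phi_z$.

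**Source phase.** The learner receives
$$Y^0=X\theta+\xi,\qquad \xi\sim\mathcal N(0,I_N).$$
The matrix $X$ is known and arbitrary, and it absorbs the noise scale. The case $N=0$ is a cold start.

**Online phase.** In round $t\in[T]$ the learner sees a nonempty set $\mathcal A_t\subseteq\mathcal U$ of at most $K$ actions, where $K\ge2$. It picks $z_t\in\mathcal A_t$ and observes $Y_t=r_\theta(z_t)+\eta_t$. Its regret is
$$R_T=\sum_{t=1}^T\Big[\max_{z\in\mathcal A_t}r_\theta(z)-r_\theta(z_t)\Big].$$

### 2.2 Certificates

The learner knows matrices $L_1,\dots,L_J$ such that $\theta$ belongs to
$$\Theta=\{\theta:\|\theta\|_\Theta\le1\},\qquad \|\theta\|_\Theta=\max_{j\le J}\|L_j\theta\|.$$
Each inequality $\|L_j\theta\|\le1$ is a *certificate*. The following kinds can be combined freely.

| Prior knowledge | Certificates needed |
|---|---|
| RKHS source reward and design-weighted mismatch | $2$ |
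| A separate mismatch bound for each of $S$ sources | $S$ |
| A bound on mismatch or misspecification at each action | $\lvert\mathcal U\rvert$ |
| A Lipschitz condition in any metric on $\mathcal U$ | at most $\lvert\mathcal U\rvert^2$ |

We put $\Lambda=\log(4KT)$ and $\Lambda_J=\log(4JKT)$.

## 3 Transfer-Halving

The algorithm passes each candidate set through a sequence of estimators, called *modules*. Section 3.1 describes the estimates they use, and Section 3.2 describes how they select actions.

### 3.1 Initialization: transfer from source data and certificates

There are $\ell_{\max}=\lfloor\log_2T\rfloor+1$ levels, each with $\kappa=\lceil\log_2K\rceil+1$ modules. Let $G=\kappa\ell_{\max}\le C\Lambda^2$ be the number of modules.

**Transfer the data.** Draw independent $\xi_1,\dots,\xi_G\sim\mathcal N(0,GI_N)$, with average $\bar\xi$. Module $i$ receives the source copy $\widetilde Y=Y^0+\xi_i-\bar\xi$. A covariance calculation shows that these copies are independent, each with law $\mathcal N(X\theta,GI_N)$.

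**Transfer the certificates.** For a measure $P$ on $\mathcal U$ and weights $m\in\mathbb R_+^J$, define
$$\|\theta\|_{P,m}^2=\|\theta\|_\Theta^2+\|X\theta\|^2+\sum_xP(x)r_\theta(x)^2+\sum_jm_j\|L_j\theta\|^2. \tag{1}$$
The last term is the information that $m_j$ noisy observations of each $L_j\theta$ would give. We write it as $\|L_m\theta\|^2$, where $L_m$ stacks the blocks $\sqrt{m_j}L_j$. The *width* of an action is
$$w(z)=w_{P,m}(z)=\max\{r_\theta(z):\|\theta\|_{P,m}\le1\}. \tag{2}$$
Let $\theta_z$ maximize $2r_\theta(z)-\|\theta\|_{P,m}^2$ over all $\theta$.

Given target observations $(x_i,Y_i)$ and a sampling rate $\alpha\in(0,1]$, define one *expert* for each vector $\omega$:
$$g_\omega(z)=\Big[\langle X\theta_z,\widetilde Y\rangle+\sum_i\big[\alpha^{-1}r_{\theta_z}(x_i)Y_i\big]_{\sigma_z}+\langle L_m\theta_z,\omega\rangle\Big]_1,\qquad \sigma_z=w(z)\sqrt{2/\alpha}. \tag{3}$$
Here $\omega$ is a guess for the unobserved vector $L_m\theta$, whose squared norm is at most $|m|$.

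### 3.2 Adapting to the target task

A module receives a list of $k$ actions, possibly with repetitions. It either *captures* the round and explores, or *answers* by estimating the rewards at $\lceil k/2\rceil$ positions. The inputs $s$ and $Q$ are specified in Theorem 4.4. All ties are broken by fixed rules.

**Algorithm 1: Transfer-Halving.** Put $n_\ell=2^{\ell-1}$ and $\delta_\ell=\sqrt{TQ}/n_\ell$. In round $t$, start with $A=\mathcal A_t$ and do the following for $\ell=1,\dots,\ell_{\max}$.

1. Write $A$ as a list $B$ of length $2^{\kappa-1}$, repeating entries as needed.
2. For $k=2^{\kappa-1},\dots,4,2,1$, send $B$ to module $(\ell,k)$.
   - If the module holds fewer than $n_\ell$ lists, play a uniformly random position of $B$. Store the list, position and reward, and end the round.
   - Otherwise call Algorithm 2, record its estimates, and delete the answered positions from $B$.
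3. Replace $A$ by the actions having an estimate within $\delta_\ell$ of the largest estimate at this level.

If no module captures the round, play any action of $A$.

**Algorithm 2: answering a list $B$ from stored data $(B_i,a_i,Y_i)_{i\le n}$.**

1. Put $B_{n+1}=B$. Let $P$ be $T$ times the empirical law of all $(n+1)k$ entries.
2. Choose $m$ with $|m|\le s$ to minimize $\sum_zP(z)w_{P,m}(z)^2$. Let $H_i$ be the $\lceil k/2\rceil$ positions of $B_i$ with the smallest widths.
3. Draw fresh fair bits $c_1,\dots,c_n$ and put $c_{n+1}=0$. Form the experts (3) from the observations with $c_i=1$, using $\alpha=(n+1)/(2T)$.
4. Run the aggregator of Lemma 4.8, with prior $\mathcal N(0,I)$ on $\omega$, through the lists with $c_i=0$ in a fresh uniformly random order. On reaching $B_{n+1}$, return its prediction on $H_{n+1}$.

## 4 Regret Analysis

### 4.1 Assumptions and main result

**Assumption 4.1 (Bounded class).** The set $\Theta$ is bounded, and $|r_\theta(z)|\le1$ for all $\theta\in\Theta$ and $z\in\mathcal U$. Not all features vanish.

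**Assumption 4.2 (Sampling).** The candidate sets are i.i.d. from an unknown law $\nu$. The noises $\eta_t$ are i.i.d. standard normal. The candidate sets, target noises and source noise are independent.

Write $R_K^*$ for the infimum over algorithms of $\sup_{\theta\in\Theta,\,\nu}\mathbb ER_T$. A *null action* is an action with $\phi_z=0$, such as abstaining.

**Definition 4.3 (Transfer dimension).**
$$D(s)=\max_{|P|=T}\ \min_{|m|\le s}\ \sum_zP(z)\,w_{P,m}(z)^2,\qquad D_K=\min_{s\ge0}\{D(s)+Ks\}. \tag{4}$$

**Theorem 4.4 (Minimax regret).** *Let Assumptions 4.1–4.2 hold. Run Transfer-Halving with $s$ attaining $D_K$ and $Q=\Lambda^3D_K$. For every $\theta\in\Theta$ and every $\nu$,*
$$\mathbb ER_T\le C\Lambda^{7/2}\sqrt{TD_K}+C\Lambda. \tag{5}$$
*Conversely, if $D_K\ge C\Lambda_J$ or $\mathcal U$ contains a null action, then*
$$R_K^*\ge c\,\Lambda_J^{-3/2}\sqrt{TD_K}. \tag{6}$$

- **What determines the transfer benefit?** The source enters only through the term $\|X\theta\|^2$ in (1), and deleting that term gives the cold-start dimension. The square root of the ratio of the two dimensions is therefore the gain from transfer, up to logarithms.

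- **Comparison with existing regret bounds.** The bounds match for each choice of features, source design and certificates. They involve no covering number, eigenvalue floor or coverage condition. Apart from $J$, the size of $\mathcal U$ and the dimension of $\theta$ do not enter the logarithms.

- **Some dependence on $\log J$ is necessary.** Take $N=0$, basis vectors as features, and the unit $\ell_1$ ball of $\mathbb R^T$, described by $J=2^T$ sign constraints. Testing (2) with basis vectors gives $D(s)\ge T/(2+s)$, so $\sqrt{TD_2}\ge cT^{3/4}$. However, the class has a sup-norm $\delta$-net of size $(2T+1)^{1/\delta}$. EXP4 on this net (Auer et al., 2002) has regret $\widetilde O(T^{2/3})$.

We prove (5) next. Appendix C proves Lemmas 4.6–4.8, and Appendix D proves (6).

### 4.2 Proof, part I: from accurate modules to regret

The *error* of an answer is its largest absolute error over the answered positions.

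**Lemma 4.5.** *Suppose each module of level $\ell$ captures at most $n_\ell$ rounds in expectation. Suppose also that the sum of its squared errors has expectation at most $CQT/n_\ell$. Then $\mathbb ER_T\le C\Lambda^2\sqrt{TQ}+C\Lambda$.*

*Proof.* Consider a round that completes level $\ell$. Every position has received an estimate; let $e_\ell$ be the largest error.

If $e_\ell\le\delta_\ell/2$, a best action of $A$ survives. In any case the action with the largest estimate survives, and it is within $2e_\ell$ of the best. So the best reward in $A$ drops by at most $2e_\ell\mathbf 1\{e_\ell>\delta_\ell/2\}\le4e_\ell^2/\delta_\ell$.

Every survivor is within $\delta_\ell+2e_\ell\le2\delta_\ell+e_\ell^2/\delta_\ell$ of the best action entering the level. Hence any action surviving level $\ell$ has regret at most
$$2\delta_\ell+4\sum_{\ell'\le\ell}e_{\ell'}^2/\delta_{\ell'}.$$

Rounds captured at level 1 cost at most $2\kappa$ in expectation. The first term contributes at most $2\delta_\ell\kappa n_{\ell+1}=4\kappa\sqrt{TQ}$ from captures at level $\ell+1$. It contributes at most $2T\delta_{\ell_{\max}}\le4\sqrt{TQ}$ from uncaptured rounds. Each module contributes at most $CQT/(n_\ell\delta_\ell)=C\sqrt{TQ}$ through the second term. Summing over the $G$ modules proves the claim. □

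### 4.3 Proof, part II: learning the bias of a linear estimate

**Lemma 4.6 (Duality).**

*(a) We have $r_{\theta_z}(z)=\|\theta_z\|_{P,m}^2=w(z)^2\le1$. For every $\theta\in\Theta$,*
$$\Big|r_\theta(z)-\langle X\theta_z,X\theta\rangle-\sum_xP(x)r_{\theta_z}(x)r_\theta(x)-\langle L_m\theta_z,L_m\theta\rangle\Big|\le w(z). \tag{7}$$

*(b) For each $P$ and $s$, one can choose a minimizing $m$ in (4) and corresponding maximizers $\theta_z$ so that*
$$s\max_j\sum_zP(z)\|L_j\theta_z\|^2\le\sum_zP(z)w(z)^2. \tag{8}$$

**Lemma 4.7 (Accurate experts).** *Fix $P$, $m$ and $\theta\in\Theta$. Suppose the observations in (3) are independent, each possibly missing, with $\sum_i\Pr(x_i=x)=\alpha P(x)$ for all $x$. Let the observations, $\widetilde Y$ and $\omega\sim\mathcal N(L_m\theta,I)$ be independent. For any fixed set $H$ of at most $2K$ actions,*
$$\mathbb E\max_{z\in H}\big(g_\omega(z)-r_\theta(z)\big)^2\le C\Lambda^3\alpha^{-1}\max_{z\in H}w(z)^2.$$
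*The same holds if one summand is omitted from (3).*

The next lemma multiplies the complexity of the experts by the number of arms, but multiplies their approximation error only by a constant.

**Lemma 4.8 (Aggregation in the maximum norm).** *Fix finitely many sets $H_i$ of size at most $2K$, vectors $r_i,g_{i,\omega}\in[-1,1]^{H_i}$, and a prior $\pi$ on $\omega$. At step $i$, the learner sees the experts $g_{i,\omega}$ and predicts $\hat g_i$. It then observes at most one coordinate of $r_i$, with standard normal noise. Each coordinate is the observed one with probability $1/k'$, independently of the past. There is a rule such that, for every fixed law $\pi'$,*
$$\mathbb E\sum_i\|\hat g_i-r_i\|_\infty^2\le C\,\mathbb E_{\omega\sim\pi'}\sum_i\|g_{i,\omega}-r_i\|_\infty^2+Ck'\,\mathrm{KL}(\pi'\|\pi).$$

*Proof of (5).* Modules fill in a deterministic order. Fix one, with list length $k\le2K$ and capacity $n\le T$. Condition on the stored data and source copies of all earlier modules. The lists reaching the fixed module are then i.i.d., since each depends on a fresh candidate set and fresh randomization. They are also independent of this module's source copy.

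Consider a symmetric version of Algorithm 2, in which $B_{n+1}$ also has a random position, a reward and a fair bit. The aggregator runs through all lists with $c_i=0$ and makes errors $\mathrm{err}_i$. Given $c_{n+1}=0$, its prediction on $B_{n+1}$ has the law of the actual answer, because a prediction is made before that list's reward is used.

Given the lists, $P$, $m$ and the sets $H_i$ are fixed, and Lemma 4.7 applies. The largest squared width in $H_i$ is at most twice the average over $B_i$. Hence
$$\sum_{i\le n+1}\max_{H_i}w^2\le\frac{2(n+1)}T\sum_zP(z)w(z)^2\le4\alpha D(s).$$

Now condition also on the bits, the order, the source copy and the observations with $c_i=1$. Lemma 4.8 applies with $k'=k$ and $\pi'=\mathcal N(L_m\theta,I)$, for which $\mathrm{KL}(\pi'\|\pi)\le s/2$. Taking expectations gives
$$\mathbb E\sum_{i:c_i=0}\mathrm{err}_i^2\le C\Lambda^3D(s)+Cks\le CQ.$$

The $n+1$ indices are exchangeable and $\Pr(c_{n+1}=0)=1/2$. So each actual answer has expected squared error at most $2CQ/(n+1)$. There are at most $T$ answers, and Lemma 4.5 gives (5). □

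## 5 Applications

### 5.1 The number of arms

**Corollary 5.1.** *Under Assumptions 4.1–4.2, if $\mathcal U$ contains a null action and $2\le K'\le K$, then*
$$R_K^*\le C\Lambda_J^5\,(K/K')^{1/4}R_{K'}^*+C\Lambda.$$

*Proof.* For $\lambda\ge1$ we have $\|\cdot\|_{P,m/\lambda}^2\ge\|\cdot\|_{P,m}^2/\lambda$, so $D(s/\lambda)\le\lambda D(s)$. Taking $\lambda=\sqrt{K/K'}$ gives $D_K\le\lambda D_{K'}$. Now apply both parts of Theorem 4.4. □

The exponent is sharp. Take $N=0$, the Euclidean unit ball of $\mathbb R^T$, and the basis vectors and zero as features. Then $T/(2+s)\le D(s)\le T/(1+s)$, so $R_K^*=\widetilde\Theta(K^{1/4}T^{3/4})$ for $K\le T$. For arbitrary finite reward classes, by contrast, regret can grow like $\sqrt{K/\log K}$ (Agarwal et al., 2012).

### 5.2 Kernel transfer with rewards outside the RKHS

Let $\mathsf k$ be any kernel on $\mathcal U$, such as the NTK, with RKHS $\mathcal H$ and $\mathsf k_z=\mathsf k(z,\cdot)$. The source labels are $r_{\rm src}(Z_i)+\sigma\xi_i$. Suppose $r_{\rm tar}=r_{\rm src}+d+e$, where
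$$\|r_{\rm src}\|_{\mathcal H}\le B_{\rm src},\qquad\|d\|_{\widehat\Sigma}\le\epsilon,\qquad\max_z|e(z)|\le\epsilon_\infty,$$
and $\widehat\Sigma=\lambda_{\rm src}I+N^{-1}\sum_i\mathsf k_{Z_i}\otimes\mathsf k_{Z_i}$. A component with radius zero is dropped. The case $\epsilon_\infty=0$ is the reward class of Anonymous (2027).

On $\mathcal H\oplus\mathcal H$, put $\chi_z=(\mathsf k_z,\mathsf k_z)$, $\Sigma_P=\sum_zP(z)\chi_z\otimes\chi_z$, and
$$V_s=\Big(\frac{1+s}{B_{\rm src}^2}I+\frac1{\sigma^2}\sum_i\mathsf k_{Z_i}\otimes\mathsf k_{Z_i}\Big)\oplus\frac{1+s}{\epsilon^2}\widehat\Sigma.$$
Define
$$\gamma(s)=\max_{|P|\le T}\operatorname{tr}\big[\Sigma_P(V_s+\Sigma_P)^{-1}\big],\qquad F=\min_{s\ge0}\Big\{\gamma(s)\Big(1+\frac{T\epsilon_\infty^2}{1+s}\Big)+Ks\Big\}.$$
Thus $\gamma=\gamma(0)$ is the effective dimension left after conditioning on the source sample.

**Theorem 5.2.** *Let Assumption 4.1 hold.*

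*(a) A variant of Transfer-Halving has expected regret at most $C\Lambda^4(\sqrt{TF}+\epsilon_\infty T)+C\Lambda$ on every exogenous sequence of candidate sets, i.i.d. or not. In particular,*
$$\mathbb ER_T=\widetilde O\Big(1+\sqrt{\gamma T}+\epsilon_\infty T+\min\big\{\epsilon_\infty\sqrt\gamma\,T,\ (K\gamma)^{1/4}\epsilon_\infty^{1/2}T^{3/4}\big\}\Big). \tag{9}$$

*(b) If $\epsilon_\infty=0$, then $F\le D_K\le6F$ for every kernel and source design.*

*(c) For every integer $1\le M\le\sqrt T$ and every $0<\epsilon_\infty\le1/(2\sqrt M)$, there is an instance with a linear kernel and $\gamma\le M$ on which $R_K^*$ matches (9), with $M$ in place of $\gamma$, up to powers of $\Lambda$.*

The proof is in Appendix E. Unlike the certified residual complexity of Anonymous (2027), $\gamma$ tends to zero as the source coverage of $\mathcal U$ grows and $\epsilon\to0$.

Even for $M$-dimensional linear rewards with no source, (9) improves on the known misspecification bounds. The last column below takes $\epsilon_\infty=\sqrt{M/T}$, $K\le M$ and $T\ge4M^2$. Logarithms are omitted.

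| Method | Regret | Example |
|---|---|---|
| Lattimore et al. (2020); Takemura et al. (2021) | $\sqrt{MT}+\epsilon_\infty\sqrt M\,T$ | $M\sqrt T$ |
| Foster & Rakhlin (2020) | $\sqrt{KMT}+\epsilon_\infty\sqrt K\,T$ | $\sqrt{KMT}$ |
| EXP4 on a net | $\sqrt{KMT}+\epsilon_\infty T$ | $\sqrt{KMT}$ |
| Theorem 5.2, upper and lower bounds | (9) | $K^{1/4}\sqrt{MT}$ |

## 6 Conclusion

The transfer dimension determines minimax regret, up to logarithms, whenever prior knowledge consists of polynomially many centered quadratic constraints. It gives a general $K^{1/4}$ law and the worst-case cost of rewards that leave the RKHS.

The results require valid certificates and Gaussian source noise of known variance. The general upper bound uses i.i.d. candidate sets; we treat arbitrary exogenous sequences only for the classes of Section 5.2. The guarantees are statistical: we do not claim that the aggregator runs in polynomial time, or that gradient training of a finite network attains these rates.

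## A Related Work

**Transfer and offline data.** Cheung & Lyu (2024) give tight bounds for independent arms with per-arm bias budgets. Cai et al. (2024) obtain minimax rates for Hölder rewards under covariate shift. Vijayan et al. (2026) bound linear-bandit regret by an effective dimension when offline data are unbiased. Han et al. (2026) allow one directional bias certificate and prove a lower bound for diagonal instances. To our knowledge, no earlier result gives matching bounds for general collections of certificates and all $K$.

**Kernels and misspecification.** Valko et al. (2013) prove an effective-dimension upper bound, and Ma & Scarlett (2026) prove an information-gain lower bound for general kernel bandits. Misspecification is amplified by the square root of the dimension in Lattimore et al. (2020), and of the information gain in Bogunovic & Krause (2021). Maran & Szepesvári (2026) remove this factor for kernels with localization properties. The general bounds of Foster et al. (2021) leave a gap given by an estimation complexity, which can be polynomial for our classes.

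**Techniques.** The closest algorithmic idea is that of Jin (2026). Jin corrects a shared ridge estimate with a small expert family and obtains a $K^{1/4}$ factor for well-specified linear rewards with adaptive action sets. The lower bound $K^{1/4}T^{3/4}$ for the Euclidean ball is due to Abe & Long (1999).

The width (2) and inequality (7) follow Donoho's (1994) theory of linear functionals. Our classes are among the ellitopes of Juditsky & Nemirovski (2018). We also use independent layers (Auer, 2002), Gaussian data splitting (Rasines & Young, 2023), leave-one-out symmetry (Haussler et al., 1994), Gaussian margin priors (Langford & Shawe-Taylor, 2002), and defensive forecasting (Vovk et al., 2005). The nearly orthogonal features in Appendix E follow Lattimore et al. (2020).

## B Imported Results

We use Pinsker's inequality, the chain rule and joint convexity of KL divergence, and the minimax theorem on compact convex sets. We also use three standard inequalities.

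**(B1) Chernoff.** If $S$ is a sum of independent $[0,1]$-valued variables, then $\Pr(S\ge2\mathbb ES+x)\le e^{-x}$.

**(B2) Pinelis (1994, Theorem 3.5).** If $v_i$ are independent centered vectors in a Hilbert space with $\|v_i\|\le b_i$, then $\Pr(\|\sum_iv_i\|\ge x)\le2\exp(-x^2/(2\sum_ib_i^2))$.

**(B3) Donsker–Varadhan.** For positive $W$, $\mathbb E_{\pi'}\log W\le\mathrm{KL}(\pi'\|\pi)+\log\mathbb E_\pi W$.

## C Proofs of Lemmas 4.6–4.8

### C.1 Lemma 4.6

(a) Optimizing along rays shows that the maximum of $2r_\theta(z)-\|\theta\|_{P,m}^2$ is $w(z)^2$, and gives the stated equalities. Assumption 4.1 gives $w(z)\le1$.

Let $U$ be the expression inside the absolute value in (7). For $\tau>0$ and $\theta\in\Theta$, we have $\|\theta_z\pm\tau\theta\|_\Theta\le\|\theta_z\|_\Theta+\tau$. Optimality of $\theta_z$ therefore implies
$$0\ge\pm2\tau U-2\tau\|\theta_z\|_\Theta-O(\tau^2).$$
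Letting $\tau\to0$ gives $|U|\le\|\theta_z\|_\Theta\le w(z)$.

(b) The function $\sum_zP(z)[2r_{\theta_z}(z)-\|\theta_z\|_{P,m}^2]$ is affine in $m$ and concave in the family $(\theta_z)$. By (a), each $\theta_z$ may be restricted to the compact set $\Theta$. Take a saddle point. Its $m$ maximizes $\sum_jm_j\sum_zP(z)\|L_j\theta_z\|^2$, so this sum equals the left side of (8). The same sum is at most $\sum_zP(z)\|\theta_z\|_{P,m}^2$, which is the right side. □

### C.2 Lemma 4.7

If $w(z)=0$, then $\phi_z=\theta_z=0$ and the error vanishes. Otherwise put $V_i=\alpha^{-1}r_{\theta_z}(x_i)Y_i$, with $V_i=0$ for a missing observation. Since $\mathbb E[Y_i^2\mid x_i]\le2$,
$$\sum_i\mathbb EV_i=\sum_xP(x)r_{\theta_z}(x)r_\theta(x),\qquad\sum_i\mathbb EV_i^2\le\frac2\alpha\sum_xP(x)r_{\theta_z}(x)^2\le\sigma_z^2.$$
Clipping changes the total mean by at most $\sum_i\mathbb EV_i^2/\sigma_z\le\sigma_z$.

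Let $Z_z=\sigma_z^{-1}\sum_i([V_i]_{\sigma_z}-\mathbb EV_i)$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives $\mathbb Ee^{\pm Z_z}\le e^2$. A union bound and integration of the tail then give $\mathbb E\max_HZ_z^2\le C\Lambda^2$.

The outer clipping cannot increase the error. By (7),
$$|g_\omega(z)-r_\theta(z)|\le w(z)+\sigma_z|Z_z|+\big|\langle X\theta_z,\widetilde Y-X\theta\rangle+\langle L_m\theta_z,\omega-L_m\theta\rangle\big|.$$
The last term is the absolute value of a centered Gaussian with variance at most $Gw(z)^2$. Its squared maximum over $H$ has expectation at most $CG\Lambda\max_Hw^2$. This proves the bound. Omitting a summand changes $g_\omega(z)$ by at most $\sigma_z$. □

### C.3 Lemma 4.8

**The rule.** Put $q=\max\{2,\log(2K)\}$, with conjugate exponent $q'$. Then $\|v\|_\infty\le\|v\|_q\le3\|v\|_\infty$ on $\mathbb R^{H_i}$.

Start with $W_1\equiv1$. Choose $\hat g_i\in[-1,1]^{H_i}$ to minimize
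$$v\longmapsto\mathbb E_{\omega\sim\pi}\big[W_i(\omega)\|g_{i,\omega}-v\|_q^2\big].$$
Clipping $v$ does not increase this objective, so $\hat g_i$ is also an unconstrained minimizer.

Suppress the indices $i,\omega$. Let $b=\|g-\hat g\|_q\le6$, and let $\psi$ be the gradient of $\frac12\|\cdot\|_q^2$ at $g-\hat g$. Then
$$\mathbb E_\pi[W\psi]=0,\qquad\langle\psi,g-\hat g\rangle=b^2,\qquad\|\psi\|_2\le\|\psi\|_{q'}=b. \tag{10}$$
If coordinate $a$ is observed with value $Y$, put $y=\psi(a)(Y-\hat g(a))$. If nothing is observed, put $y=0$. For a small universal $\lambda>0$, update
$$W_{i+1}=W_i\exp\big(\lambda y-\lambda b^2/(4k')\big).$$

**The total weight is a supermartingale.** Let $\mu=\langle\psi,r-\hat g\rangle$, so $|\mu|\le36$. Write $\mathbb E_i$ for expectation given the past. Then $\mathbb E_iy=\mu/k'$. By (10) and the Gaussian tail of the noise, $\mathbb E_i[y^2e^{|y|}]\le C_0b^2/k'$ for a universal $C_0$.

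Take $\lambda=\min\{1/72,1/(8C_0)\}$. Since $e^x\le1+x+x^2e^{|x|}$,
$$\mathbb E_ie^{\lambda y}\le1+\frac{\lambda\mu}{k'}+\frac{C_0\lambda^2b^2}{k'}\le\Big(1+\frac{\lambda\mu}{k'}\Big)e^{\lambda b^2/(4k')}.$$
Thus $\mathbb E_iW_{i+1}\le W_i(1+\lambda\mu/k')$. By (10), $\mathbb E_\pi[W_i\mu]=0$. So the total weight $\mathbb E_\pi W_i$ always has expectation at most one.

**Conclusion.** Apply (B3) to the final weights, take expectations and use Jensen's inequality:
$$\frac\lambda{k'}\,\mathbb E\,\mathbb E_{\pi'}\sum_i(\mu-b^2/4)\le\mathrm{KL}(\pi'\|\pi).$$
By (10), $\mu=b^2+\langle\psi,r-g\rangle\ge b^2/2-\|g-r\|_q^2/2$. Therefore
$$\mathbb E\,\mathbb E_{\pi'}\sum_ib^2\le2\,\mathbb E_{\pi'}\sum_i\|g-r\|_q^2+\frac{4k'}\lambda\mathrm{KL}(\pi'\|\pi).$$
The lemma follows from $\|\hat g-r\|_\infty^2\le2b^2+2\|g-r\|_\infty^2$. □

## D Proof of the Lower Bound (6)

Put $\bar D=D_K/(16\Lambda_J)$ and $\tau=T/\bar D$. Steps 1–5 assume $\bar D\ge12800$.

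**Step 1 (localized reward functions).** Take $s=D_K/(2K)$, so that $D(s)\ge D_K/2$. Let $P=Tp$ attain $D(s)$, and choose $m$ and $\theta_z$ by Lemma 4.6(b). Then $v:=\mathbb E_pw^2=D(s)/T\ge1/T$.

Actions with $w^2<v/2$ contribute at most $v/2$ to this mean. The others fall into at most $2\Lambda_J$ dyadic bands $h\le w^2<2h$, with $h\ge v/2$. Some band therefore has $p$-mass $b$ with $bh\ge v/(8\Lambda_J)\ge1/\tau$.

Let $\bar p$ be $p$ conditioned on that band, and put $u_z=\theta_z/w(z)^2$ there. Then $r_{u_z}(z)=1$ and $\|u_z\|_{P,m}^2\le1/h$. Together with (8), this gives
$$\|u_z\|_\Theta^2+\|Xu_z\|^2\le\tau,\qquad\mathbb E_{x\sim\bar p}\,r_{u_z}(x)^2\le\frac1{\bar D},\qquad s\,\mathbb E_{z\sim\bar p}\|L_ju_z\|^2\le\frac v{bh^2}\le2\tau. \tag{11}$$

**Step 2 (candidate sets).** Let $n=\lfloor\bar D/6400\rfloor\ge2$, and draw $2n$ independent points from $\bar p$. Call a draw $x$ *bad* if the sum of $r_{u_z}(x)^2$ over the other draws $z$ exceeds $1/400$. By (11) and Markov's inequality, each draw is bad with probability at most $1/8$. So more than $n$ draws are bad with probability at most $1/4$.

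By (11), (B1) and a union bound, with probability at least $7/8$ the following holds for every $j$: the sum of $\|L_ju_z\|^2$ over the draws is at most $\tau(8n/s+\Lambda_J)\le\tau(K+\Lambda_J)$.

Fix an outcome with this property and at least $n$ draws that are not bad, and keep $n$ of them. They are distinct, because $r_{u_z}(z)=1$. Call this set $Z$ and put $k=\min\{K,n\}$. Then
$$\sum_{z\in Z\setminus\{x\}}r_{u_z}(x)^2\le\frac1{400}\quad(x\in Z),\qquad\frac1k\sum_{z\in Z}\|L_ju_z\|^2\le\tau\Lambda_J\quad(j\le J). \tag{12}$$
When $k=n$, the second inequality follows directly from the first bound in (11).

Choose $n'=\lfloor n/k\rfloor$ disjoint sets $A_1,\dots,A_{n'}\subseteq Z$ of size $k$, so that $n'k\ge c\bar D$. Let $\nu$ be uniform on these sets, and write $\mathcal A_t=A_{i_t}$.

**Step 3 (a prior satisfying the certificates).** Independently for each $i$, draw $\zeta_i$ uniformly from $A_i$. Independently draw $\varepsilon_i\in\{0,1,-1\}$ with probabilities $1/2,1/4,1/4$. For a small universal $c_1$, set
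$$\theta=\Delta\sum_i\varepsilon_iu_{\zeta_i},\qquad\Delta^2=\frac{c_1}{\tau\Lambda_J^2}.$$
By (11), (12) and (B1), $\sum_i\|L_ju_{\zeta_i}\|^2\le6\tau\Lambda_J$ for all $j$, except with probability $Je^{-4\Lambda_J}$. Applying (B2) conditionally on the $\zeta_i$ gives
$$\Pr(\theta\notin\Theta)\le Je^{-4\Lambda_J}+2Je^{-\Lambda_J/(12c_1)}\le0.001.$$

**Step 4 (the hidden action is best).** For $x\in A_i$, let $I(x)=r_\theta(x)-\Delta\varepsilon_i\mathbf 1\{x=\zeta_i\}$. The $\varepsilon_i$ are independent and centered, so (12) gives $\mathbb EI(x)^2\le\Delta^2/(800k)$. Hence
$$\Pr\Big(\max_{x\in A_i}|I(x)|>\Delta/4\Big)\le0.02.$$
Outside this event, if $\varepsilon_i=1$, then $\zeta_i$ is better than every other action of $A_i$ by at least $\Delta/2$.

**Step 5 (the learner cannot find it).** Fix an algorithm, and let $T_x$ count its plays of $x$. Let $\mathbb P_{i,0}$ be the law of the whole interaction given $\varepsilon_i=0$. For $z\in A_i$, let $\mathbb P_{i,z}$ be its law given $\varepsilon_i=1$ and $\zeta_i=z$. Joint convexity over the remaining prior coordinates, followed by the chain rule, gives
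$$\mathrm{KL}(\mathbb P_{i,0}\|\mathbb P_{i,z})\le\frac{\Delta^2}2\Big(\|Xu_z\|^2+\sum_x\mathbb E_{i,0}[T_x]\,r_{u_z}(x)^2\Big).$$
Since $\Pr(\varepsilon_i=0)=1/2$, we have $\mathbb E_{i,0}T_x\le2\mathbb ET_x$, and this bound does not depend on $i$. By (11) and (12), the average divergence over the $n'k$ pairs $(i,z)$ is at most
$$\frac{\Delta^2}2\Big(\tau+\frac{4T}{n'k}\Big)\le C\Delta^2\tau\le Cc_1.$$
For small $c_1$, Pinsker's and Jensen's inequalities make the average total variation distance at most $0.05$.

The index $i_t$ is independent of $\theta$ and the past. Also $\sum_{z\in A_i}\mathbb P_{i,0}(z_t=z\mid i_t=i)=1$. Therefore
$$\Pr(z_t=\zeta_{i_t}\mid\varepsilon_{i_t}=1)\le1/k+0.05\le0.55.$$

Combining Steps 3–5, with probability at least $0.45/4-0.02-0.001>0.08$ we have $\theta\in\Theta$ and round $t$ costs at least $\Delta/2$. Thus
$$\sup_{\theta\in\Theta}\mathbb ER_T\ge\mathbb E\big[R_T\mathbf 1\{\theta\in\Theta\}\big]\ge0.04\,T\Delta=c\,\Lambda_J^{-3/2}\sqrt{TD_K}.$$

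**Step 6 (small dimension).** Suppose $\bar D<12800$, and let $z_0$ be a null action. Since $D_K\le D(0)$, there are $z$ and $\theta$ with $\|\theta\|_\Theta^2+\|X\theta\|^2\le1$ and $r_\theta(z)\ge\sqrt{D_K/T}$. Shrink $\theta$ until
$$r_\theta(z)=\Delta:=\tfrac14\sqrt{\min\{D_K,1\}/T}.$$
Then $\|X\theta\|\le1/4$. Offer $\{z,z_0\}$ in every round. The divergence between the interactions under $\theta$ and $-\theta$ is at most $2\|X\theta\|^2+2T\Delta^2\le1/4$, and their optimal actions differ. By Pinsker's inequality, one of the two regrets is at least $T\Delta/4\ge c\sqrt{TD_K/\Lambda_J}$. □

## E Proof of Theorem 5.2

### E.1 Widths and part (b)

Here $\theta=(y,e)$ with $y=(r_{\rm src},d)$. For $|P|\le T$, let $m(P)$ put weight $s/3$ on each RKHS certificate and weight $sP(z)/(3T)$ on the certificate $|e(z)|\le\epsilon_\infty$. Then $|m(P)|\le s$.

Suppose $\|\theta\|_{P,m(P)}\le1$. Then
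$$\sum_zP(z)e(z)^2\le T\epsilon_\infty^2\min\{1,3/s\}\le\frac{4T\epsilon_\infty^2}{1+s}.$$
Using $\langle\chi_z,y\rangle^2\le2r_\theta(z)^2+2e(z)^2$, we obtain
$$\|y\|_{V_s+\Sigma_P}^2\le\beta:=3+\frac{8T\epsilon_\infty^2}{1+s}.$$
By Cauchy–Schwarz,
$$w_{P,m(P)}(z)^2\le2\epsilon_\infty^2+2\beta\|\chi_z\|_{(V_s+\Sigma_P)^{-1}}^2. \tag{13}$$
Hence $D(s)\le2T\epsilon_\infty^2+2\beta\gamma(s)$.

If $\epsilon_\infty=0$, then also $\|\theta\|_{P,m}^2\le\|y\|_{V_s+\Sigma_P}^2$ for all $|m|\le s$. The trace defining $\gamma(s)$ increases with $P$, so $\gamma(s)\le D(s)\le6\gamma(s)$. This proves (b).

### E.2 Part (a)

Let $s$ attain $F$, and take $Q=\Lambda^4(F+T\epsilon_\infty^2)$. Keep Algorithm 1, but change each module as follows.

**The module.** Put $\alpha=n_\ell/(2T)$. Independently, each arriving list has type 1 with probability $\alpha$, has type 0 with probability $\alpha$, and is otherwise answered. Lists of either type are captured and played at a uniform position.

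Let $p_i$ be the uniform law on the entries of the $i$th list to arrive. Put $P_i=p_1+\dots+p_i$, $m^i=m(P_i)$ and $m^0=0$. These weights increase with $i$. Represent $L_{m^i}$ by stacking the blocks $(m_j^{i'}-m_j^{i'-1})^{1/2}L_j$ for $i'\le i$, padded with zero blocks up to $i'=T$.

For list $i$, compute the narrow half $H_i$ and the experts (3) from $(P_i,m^i)$ and the earlier type-1 observations. Run a single aggregator, with prior $\mathcal N(0,I)$, through all lists not of type 1. It learns from the type-0 observations.

**Its error.** Condition on the candidate sequence and on all randomness of earlier modules, including their rewards. Those modules never use later modules' data. So the arriving lists are now fixed, and the present module's randomness keeps its law.

Let $\omega^*=L_{m^{i}}\theta$ for the last index $i$. Then $\|\omega^*\|^2\le s$, and for every $i$,
$$\langle L_{m^i}\theta_z,\omega^*\rangle=\langle L_{m^i}\theta_z,L_{m^i}\theta\rangle.$$
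Lemma 4.7 therefore applies to list $i$, with $\omega\sim\mathcal N(\omega^*,I)$ and the $i$th summand omitted. Given the source copy, the type-1 lists and their observations, Lemma 4.8 applies with $k'=k(1-\alpha)/\alpha$. The expected sum of squared errors is thus at most
$$\frac C\alpha\Big(\Lambda^3\sum_i\mathbb E_{z\sim p_i}w_{P_i,m^i}(z)^2+Ks\Big). \tag{14}$$

Put $S_i=V_s+\Sigma_{P_i}$, with $S_0=V_s$. Concavity of the log-determinant gives
$$\sum_i\operatorname{tr}\big[S_i^{-1}(S_i-S_{i-1})\big]\le\sum_a\log(1+\lambda_a),$$
where $\lambda_a$ are the eigenvalues of $V_s^{-1/2}\Sigma_PV_s^{-1/2}$ for the final measure $P$. Assumption 4.1 gives $\|\chi_z\|_{V_s^{-1}}\le1$, so $\lambda_a\le T$. Since $\log(1+\lambda)\le C\Lambda\,\lambda/(1+\lambda)$ on $[0,T]$, the sum is at most $C\Lambda\gamma(s)$.

By (13), the quantity (14) is at most $CQT/n_\ell$. The module captures at most $n_\ell$ rounds in expectation, so Lemma 4.5 gives the first claim. For (9), use $\gamma(s)\le\gamma$ and
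$$\min_{s\ge0}\Big\{\frac x{1+s}+Ks\Big\}\asymp\min\{x,\sqrt{Kx}\}. \tag{15}$$

### E.3 Part (c)

Take $N=0$, $\epsilon=0$, $B_{\rm src}=1/2$ and the linear kernel on $\mathbb R^M$. The actions are:

- $T$ indexed unit vectors $x_z$ with $\langle x_z,x_{z'}\rangle^2\le C\Lambda/M$ for $z\ne z'$, which exist by Hoeffding's inequality for random sign vectors;
- the $M$ basis vectors;
- the zero vector, at which we fix $e=0$. This restriction can only help the learner, and it supplies a null action.

Assumption 4.1 holds, $\gamma\le M$, and $\Lambda_J\le C\Lambda$. We test (2) in three ways.

1. Let $P$ give mass one to each $x_z$. Take $r_{\rm src}=\langle x_z,\cdot\rangle$, with $e=-r_{\rm src}$ on the other $T-1$ vectors and $e=0$ elsewhere. On the support of $P$, the target reward is the indicator of $z$. Also $\|\theta\|_\Theta^2\le C\Lambda/(M\epsilon_\infty^2)$. Hence $D(s)\ge cTM\epsilon_\infty^2/(\Lambda(1+s))$.

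2. With the same $P$, take $r_{\rm src}=0$ and $e=\epsilon_\infty\mathbf 1_z$. Then $w(z)^2\ge\epsilon_\infty^2/(2+m_z)$, where $m_z$ is the weight of the certificate at $z$. Jensen's inequality gives $D(s)\ge T\epsilon_\infty^2/3$ for $s\le T$. Hence $D_K\ge T\epsilon_\infty^2/3$.

3. Let $P$ give mass $T/M$ to each basis vector. Take $r_{\rm src}$ to be a coordinate function and $e=0$. Then $w^2\ge(4(1+s)+T/M)^{-1}$, so $D(s)\ge M/9$ for $s\le M$. Hence $D_K\ge M/9$.

By (15), these bounds give
$$D_K\ge\frac c\Lambda\Big(M+T\epsilon_\infty^2+\min\big\{TM\epsilon_\infty^2,\ \sqrt{KTM\epsilon_\infty^2}\big\}\Big).$$
Inequality (6) completes the proof. □
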